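# Semialgebraic Robust MDPs Are Finite Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. Chatterjee, Goharshady, Karrabi, Novotný and Žikelić reduced long-run average reward RMDPs with polytopic uncertainty sets to finite turn-based stochastic games, and asked how other sets relate to games. A curved set has infinitely many extreme points, which suggests that finite games can only approximate it. We show that every *semialgebraic* uncertainty set is simulated *exactly* by a single state at which two players choose simultaneously from finitely many actions. The resulting game has the same value as the RMDP for every bounded Borel objective, including long-run average reward per transition. The condition is also necessary: a compact convex set is simulated by a finite stochastic game if and only if it is semialgebraic. Thus ellipsoids and $L^p$-balls with rational $p$ can be simulated, while KL-balls in general cannot. The proof rests on a mean value theorem for algebraic functions whose coefficients have finite nonnegative rank.

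## 1 Introduction

**Robust Markov decision processes.** An RMDP assigns to each state-action pair a set of possible transition distributions, and the agent maximizes its expected payoff against the worst choices from these sets [17, 23]. The sets are usually confidence regions. Many standard ones are curved, such as ellipsoids and balls in $L^2$, $\chi^2$, Hellinger or Kullback–Leibler (KL) distance.

**Prior work and challenges.** For polytopes, Chatterjee et al. [8] let the environment choose a vertex and obtain a finite turn-based game with the same long-run average value. They leave the non-polytopic case open, mentioning KL-balls and approximation by polytopes.

Subsequent work either gives the environment infinitely many actions [14, 20] or stays with polytopes. In particular, Suilen and Pérez [27] reduce discounted $s$-rectangular polytopic RMDPs to finite concurrent games. Discounted values can now also be approximated in polynomial time from a Bellman oracle [13]. These results do not say which uncertainty sets a finite game can express.

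**Our contributions.** We answer this question.

1. *Exact reduction.* Every RMDP with semialgebraic uncertainty sets is equivalent to a finite concurrent game on the same state space as the game of [8]. One game serves for all rewards, discount factors and bounded Borel objectives (Theorem 3).
2. *Characterization.* A function of terminal payoffs is simulated by a finite game exactly when it is semialgebraic, monotone and commutes with increasing affine maps. One state always suffices (Theorem 2). Among compact convex uncertainty sets, turn-based games express exactly the polytopes, and concurrent games express exactly the semialgebraic sets.
3. *Uniform size.* The number of actions is bounded over every semialgebraic family of sets. For example, RMDPs with arbitrary ellipsoids over a bounded number of successors reduce to games of linear size (Theorem 4).

**Related work.** Monotone maps that commute with adding constants are Shapley operators of games with infinite action sets [18]. Piecewise linear ones correspond to finite turn-based games [1]. Bolte, Gaubert and Vigeral [6] showed that games with semialgebraic Shapley operators share the asymptotic properties of finite games, but did not represent them by finite games. Our result contrasts with Scheiderer's theorem that some convex semialgebraic sets have no semidefinite representation [26].

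The proof borrows several ideas. Turning a nonnegative factorization into a linear program goes back to Yannakakis [28]; see Hrubeš [16] for a monotone version. The order in Appendix A.3 resembles Prestel's semiorderings [24], and a related positivity problem is studied in [11]. Appendices A.1 and A.2 are in the spirit of semi-monotone sets [3] and valuative Lipschitz stratification [15], respectively. Appendix B is Martin's argument [19].

## 2 Preliminaries and Models

**Robust MDPs.** An RMDP $\mathcal M$ has finite sets $S$ of states and $A$ of actions, an initial state, and a nonempty set $\mathcal P_{s,a}$ of distributions on $S$ for each pair $(s,a)$. In state $s$ the agent picks $a$. The environment then picks $p\in\mathcal P_{s,a}$, and the next state is drawn from $p$. Policies may depend on the history and may randomize. This is the $(s,a)$-rectangular model of [8].

**Objectives.** An objective is a bounded Borel function $\varphi$ of the trajectory $s_0a_0s_1a_1\cdots$. Examples are the long-run average $\liminf_N\frac1N\sum_{i<N}r(s_i,a_i)$, discounted sums and parity conditions. The value is $\mathit{Val}(\mathcal M,\varphi)=\sup_\sigma\inf_\pi\mathbb E^{\sigma,\pi}[\varphi]$.

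**Semialgebraic uncertainty.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. We use quantifier elimination, cell decomposition and transfer between real closed fields freely [5].

Call $f:\mathbb R^n\to\mathbb R$ a *mean* if it is nondecreasing in each coordinate and $f(\lambda v+t\mathbf 1)=\lambda f(v)+t$ for all $\lambda>0$ and $t\in\mathbb R$. An uncertainty set $\mathcal P$ defines the mean
$$f_{\mathcal P}(v)=\inf_{p\in\mathcal P}p\cdot v .$$
By convex duality, $f_{\mathcal P}$ is semialgebraic if and only if the closed convex hull of $\mathcal P$ is.

## 3 Reduction to Concurrent Stochastic Games

### 3.1 Background on Concurrent Stochastic Games

In a finite concurrent game, Max and Min simultaneously choose from finitely many actions. The state and the two actions determine the distribution of the next state. A *gadget* is such a game with an initial state and $n$ terminal states, called exits.

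A gadget *simulates* $f:\mathbb R^n\to\mathbb R$ if the following hold for all $v\in\mathbb R^n$ and $\varepsilon>0$:

- Max has a strategy that, against every opposing strategy, reaches an exit almost surely and ensures $\mathbb E[v_{\rm exit}]\ge f(v)-\varepsilon$.
- Min has a strategy that, against every opposing strategy, reaches an exit almost surely and ensures $\mathbb E[v_{\rm exit}]\le f(v)+\varepsilon$.

A *table* is a finite matrix $W=(w_{ij})$ whose entries are vectors in $\mathbb R^n_{\ge0}$. After a common rescaling, each entry has coordinate sum at most $1$. The table then defines a one-state gadget. Max picks $i$ and Min picks $j$. The play leaves through exit $k$ with probability $w_{ij}(k)$, and otherwise the round is repeated.

Let $W(y)$ be the value of the matrix game $(w_{ij}\cdot y)$. We say that $W$ *represents* $f$ if $W(y)>0$ whenever $f(y)>0$, and $W(y)<0$ whenever $f(y)<0$.

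### 3.2 Reduction

**Intuition.** Mixed actions vary continuously with the payoffs, so they can follow a curved boundary. Consider the disc $\mathcal P$ inscribed in the triangle of distributions on three states. Its boundary consists of the normalized vectors $(a_1^2,a_2^2,a_3^2)$ with $a_1+a_2+a_3=0$. Hence, for $\{i,j,k\}=\{1,2,3\}$, we have $f_{\mathcal P}(y)\ge0$ exactly when
$$\begin{pmatrix}y_i+y_k&y_k\\ y_k&y_j+y_k\end{pmatrix}$$
is positive semidefinite.

This is equivalent to all three such matrices having nonnegative diagonals and nonnegative game values. Indeed, on a semidefinite matrix Max can answer any mixed action by copying it. Conversely, the case $y\ge0$ is clear, and if $y_k<0$ then a nonnegative game value forces a nonnegative determinant. So the disc is simulated by letting Min choose among three fixed distributions and three $2\times2$ tables.

The main theorem says that a table exists for every semialgebraic set, however singular it is and however it touches the boundary of the simplex.

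**Theorem 1 (Representation, proof in Section 4).** *Let $(f_c)_{c\in C}$ be means on $\mathbb R^n$ such that $(c,v)\mapsto f_c(v)$ is semialgebraic. There is an integer $m$ such that every $f_c$ is represented by an $m\times m$ table.*

**Theorem 2 (Characterization).** *For $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

1. *$f$ is a semialgebraic mean;*
2. *a one-state gadget simulates $f$;*
3. *some finite gadget simulates $f$.*

*Proof.* Assume (1) and let $W$ represent $f$. Put $y=v-(f(v)-\varepsilon)\mathbf 1$, so that $W(y)>0$. Let Max repeat an optimal mixed action of this matrix game. Each round then exits with probability at least $W(y)/\|y\|_\infty$ and contributes positively to $\mathbb E[y_{\rm exit}]$. The argument for Min is symmetric. This gives (2), and hence (3).

Assume (3). Playing the two guarantees against each other shows that $f$ is a mean. For $v\in[0,1]^n$, let exit $k$ lead to a target with probability $v_k$. Then $f(v)$ is the value of a concurrent reachability game. That value is a coordinate of the least fixed point of the Shapley operator [9], so it is first-order definable in $v$. ∎

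**Formal definition.** Let $\mathcal M$ have semialgebraic uncertainty sets. The game $\mathcal G_{\mathcal M}$ has states $S\cup(S\times A)$.

- At $s$, Max picks $a$ and the play moves to $(s,a)$.
- At $(s,a)$, the players play a table representing $f_{\mathcal P_{s,a}}$, with exits $S$.

Objectives are evaluated after deleting the repeated rounds. Thus rewards and time are counted once per transition of $\mathcal M$. Plays that repeat a round forever may be given any bounded measurable payoff.

**Theorem 3 (Correctness, proof in Appendix B).** *For every bounded Borel objective $\varphi$, we have $\mathit{Val}(\mathcal M,\varphi)=\mathit{Val}(\mathcal G_{\mathcal M},\varphi)$.*

**Theorem 4 (Complexity).** *Fix $n$ and a semialgebraic family $(\mathcal P_c)$ of uncertainty sets on $n$ successors, defined over $\mathbb Q$. If each set of $\mathcal M$ is specified by a list of successors and a rational parameter $c$, then $\mathcal G_{\mathcal M}$ has $O(|S||A|)$ transitions. Its probabilities are real algebraic numbers of bounded degree, computable in polynomial time.*

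*Proof.* Take $m$ from Theorem 1. The statement that an $m\times m$ table represents $f_{\mathcal P_c}$ is a fixed first-order formula. Definable choice gives a fixed semialgebraic map $c\mapsto W_c$ over $\mathbb Q$. Evaluate it once for each state-action pair. ∎

### 3.3 Discussion and Implications

**Which sets are games.** Theorem 2 gives the exact reach of reductions that replace uncertainty sets by gadgets.

**Corollary 1.** *Let $\mathcal P$ be compact and convex. A finite gadget simulates $f_{\mathcal P}$ if and only if $\mathcal P$ is semialgebraic. A finite turn-based gadget does so if and only if $\mathcal P$ is a polytope.*

*Proof.* The first claim is Theorem 2. For a turn-based gadget, pure positional determinacy makes $f_{\mathcal P}$ piecewise linear, so $\mathcal P$ is a polytope. The converse is the construction of [8]. ∎

**Corollary 2.** *Let $q$ have full support on $n\ge3$ points, and let $0<\kappa<\max_k\log(1/q_k)$. No finite gadget simulates the ball $\{p:\mathrm{KL}(p\|q)\le\kappa\}$.*

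*Proof.* Let $q_1$ be the smallest entry. Restricting to the plane on which $p_k/q_k$ is the same for all $k\ge3$ reduces to $n=3$. Suppose the ball is semialgebraic. By strict convexity, its boundary contains a smooth semialgebraic arc $p(t)$ in the open triangle with $p,p',p''$ linearly independent. Put $\ell_k=\log(p_k/q_k)$. Differentiation gives
$$p\cdot\ell=\kappa,\qquad p'\cdot\ell=0,\qquad p''\cdot\ell=-\sum_k(p_k')^2/p_k .$$
So $\ell$ is semialgebraic. Some $p_k$ is nonconstant, so the logarithm is semialgebraic on an interval, which is false. ∎

**Efficient algorithms.** Algorithms for finite concurrent games now apply to curved sets.

**Corollary 3.** *For RMDPs as in Theorem 4, parity values can be approximated within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Give $(s,a)$ the priority of $s$. Then $\mathcal G_{\mathcal M}$ is an ordinary concurrent parity game, say with $N$ states. Changing its probabilities by factors of at most $1+\eta$ changes its value by at most $(1+\eta)^{2N}-1$ [7]. We may therefore round the probabilities to rationals of polynomial length. Values of rational concurrent parity games can be approximated within the stated time [2, Theorem 6.1]. ∎

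**Remark ($s$-rectangular RMDPs).** Suppose the environment picks $(p_a)_{a\in A}$ from a compact convex semialgebraic set without seeing the agent's action. By the minimax theorem, both players can guarantee the semialgebraic mean
$$v\mapsto\max_\sigma\min_p\sum_{a,t}\sigma(a)\,p_a(t)\,v(a,t).$$
Theorem 3 then holds with the same proof, using one table per state with exits $A\times S$.

## 4 Constructing the Tables

**Outline.** We separate $\{f>0\}$ from $\{f<0\}$ by an identity whose coefficients are finite sums of products $g(x)h(y)$ with $g,h>0$. The factors $g(x)$ give Max's mixed action, and the factors $h(y)$ give Min's. By compactness, it suffices to find the identity when $x$ and $y$ are points over extensions of $\mathbb R$.

**Notation.** Ambient fields are real closed extensions of $\mathbb R$, and embeddings fix $\mathbb R$. We write $F\langle x\rangle$ for the real closure of $F(x)$. Its elements are the values at $x$ of semialgebraic functions over $F$. If $t\notin F$, an embedding of $F$ extends uniquely to $F\langle t\rangle$ by sending $t$ to any element in the corresponding cut.

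For fields $F,F'$, let $\mathcal S\subset F\otimes_{\mathbb R}F'$ consist of the nonempty finite sums of terms $a\otimes b$ with $a,b>0$. A *placement* is a pair of embeddings $\alpha,\beta$ of $F,F'$ into a common field. It evaluates $a\otimes b$ as $\alpha(a)\beta(b)$, so elements of $\mathcal S$ are positive at every placement. When $F=F'$, put $\Delta a=a\otimes1-1\otimes a$.

We will use the following observation, which follows by expanding in a basis.

**(T)** An identity $\sum a_i\otimes b_i=0$ follows from finitely many real linear relations among the $a_i$ and among the $b_i$.

**Theorem 5 (Positive mean value theorem, proof in Appendix A).** *Let $x_1,\dots,x_d$ be algebraically independent over $\mathbb R$, and let $e\in E=\mathbb R\langle x_1,\dots,x_d\rangle$. There are $G_0,\dots,G_d\in\mathcal S\subset E\otimes E$ with*
$$G_0\,\Delta e=\sum_{k=1}^d\operatorname{sgn}(\partial_ke)\,G_k\,\Delta x_k .$$

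To pass from equations to inequalities, we use a deletion and contraction argument familiar from oriented matroids [4].

**Lemma 1.** *Let $\Omega,\mathcal C\subseteq\{-1,0,1\}^r$. Suppose that for all $w\in\Omega$ and $\gamma\in\mathcal C$, some $\gamma_kw_k$ is negative. Suppose also that, for every index set $B$, some $w\in\Omega$ vanishes on $B$ or some $\gamma\in\mathcal C$ is supported in $B$. Then $\Omega$ or $\mathcal C$ contains a nonnegative vector.*

*Proof.* We show, for disjoint $Z$ and $N$, that one of the following holds:

- some $w\in\Omega$ is zero on $Z$ and nonnegative on $N$;
- some $\gamma\in\mathcal C$ is supported in $Z\cup N$ and nonnegative on $N$.

Induct on $|N|$. The case $N=\emptyset$ is the hypothesis. Suppose the claim fails, and take $k\in N$. The pair $(Z,N\setminus\{k\})$ must yield a $w$ with $w_k<0$. The pair $(Z\cup\{k\},N\setminus\{k\})$ must yield a $\gamma$ with $\gamma_k<0$. Then all $\gamma_lw_l\ge0$, a contradiction. ∎

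**Lemma 2.** *Let $x\in F^r$, $y\in F'^r$ and $z_k=x_k\otimes1-1\otimes y_k$. If no placement makes all $z_k\le0$, then $\sum_kG_kz_k\in\mathcal S$ for some $G_k\in\mathcal S\cup\{0\}$.*

*Proof.* Let $\Omega$ be the set of sign vectors of $-z$ at placements. Let $\mathcal C$ be the set of sign vectors of tuples $G_k\in\pm\mathcal S\cup\{0\}$ with $\sum G_kz_k\in\mathcal S$. The first hypothesis of Lemma 1 is clear.

For the second, process the indices of $B$ in turn. Maintain an isomorphism $\iota$ between the real closed fields generated by the processed $x_k$ and $y_k$, with $\iota(x_k)=y_k$. Let $l$ be the next index.

If $x_l-e$ and $y_l-\iota e$ have the same sign for every $e$ in the domain of $\iota$, then $\iota$ extends by $x_l\mapsto y_l$. Otherwise, for some $e$,
$$z_l-(e\otimes1-1\otimes\iota e)=(x_l-e)\otimes1-1\otimes(y_l-\iota e)\in\pm\mathcal S .$$
Apply Theorem 5 to $e$ and a transcendence basis among the processed $x_k$. Multiplying the display by $\pm G_0$ gives an element of $\mathcal C$ supported in $B$.

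If all of $B$ is processed, amalgamate $F$ and $F'$ over $\iota$. This placement has $z_k=0$ on $B$. ∎

*Proof of Theorem 1.* Let $X=\{(x,c):f_c(x)>0\}$ and $Y=\{(y,c'):f_{c'}(y)<0\}$. Take a point $(x,c)$ of $X$ over $F=\mathbb R\langle x,c\rangle$, and a point $(y,c')$ of $Y$ over $F'=\mathbb R\langle y,c'\rangle$. We first find semialgebraic sets $X'\subseteq X$ and $Y'\subseteq Y$, whose extensions contain these points, with the following property:

> For every real $c$ with nonempty fibres $X'_c$ and $Y'_c$, some table of size bounded independently of $c$ is positive on $X'_c$ and negative on $Y'_c$.

**Step 1: An identity.** Put $\tilde x=x-\delta\mathbf 1$ and $\tilde y=y+\delta'\mathbf 1$. Choose positive $\delta\in F$ and $\delta'\in F'$ so that no coordinate vanishes and $f_c(\tilde x)>0>f_{c'}(\tilde y)$. If $\tilde x_k>0>\tilde y_k$ for some $k$, the $1\times1$ table containing the unit vector $\mathbf e_k$ works.

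Otherwise $I=\{k:\tilde x_k>0\}$ and $J=\{l:\tilde y_l<0\}$ are nonempty and disjoint. No placement satisfies both $c=c'$ and
$$\tilde x_k/|\tilde x_l|\le\tilde y_k/|\tilde y_l|\qquad(k\in I,\ l\in J).$$
Indeed, these inequalities give $\tilde x\le\lambda\tilde y$ for $\lambda=\max_{k\in I}\tilde x_k/\tilde y_k$, which contradicts $f_c(\tilde x)>0>f_c(\tilde y)$.

Apply Lemma 2 to these ratios and to the coordinates of $\pm c$ and $\pm c'$. By (T), the resulting identity holds between semialgebraic functions on a product $X'\times Y'$. We shrink these sets so that all the signs used above hold throughout. Now fix a real $c=c'$, so that the parameter terms vanish. Expanding the coefficients and absorbing denominators gives
$$\sum_j g_j(x)h_j(y)\big(\tilde x_{k_j}|\tilde y_{l_j}|-|\tilde x_{l_j}|\tilde y_{k_j}\big)=\sum_i a_i(x)b_i(y)\tag{1}$$
on $X'_c\times Y'_c$, with all $g_j,h_j,a_i,b_i$ positive.

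**Step 2: A table.** Let $\phi(x)$ be the positive vector listing all the numbers $g_j(x)|\tilde x_{l_j}|$, $g_j(x)\tilde x_{k_j}$ and $a_i(x)$. The nonnegative vectors in the linear span of $\phi(X'_c)$ form a polyhedral cone. Its number of extreme rays is bounded independently of $c$, since they have distinct supports.

Take one row for each extreme ray, with generator $\rho=(\rho'_j,\rho''_j,\rho_i)$, and one column for each $j$. Set
$$w_{\rho j}=\rho'_j\mathbf e_{k_j}+\rho''_j\mathbf e_{l_j},$$
and delete the rows whose entries are all zero.

For $x\in X'_c$, write $\phi(x)$ as a nonnegative combination of the generators. In column $j$, the same combination of rows is $g_j(x)(|\tilde x_{l_j}|\mathbf e_{k_j}+\tilde x_{k_j}\mathbf e_{l_j})$. This vector is nonnegative, nonzero and orthogonal to $\tilde x$. Since $x>\tilde x$, we get $W(x)>0$.

For $y\in Y'_c$, identity (1) is linear in $\phi(x)$, so it extends to the span. Every row therefore satisfies
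$$\sum_jh_j(y)\,w_{\rho j}\cdot\tilde y=-\sum_i\rho_ib_i(y)\le0 .$$
The row is nonzero and $y<\tilde y$, so $W(y)<0$.

**Step 3: Compactness.** The functions $W(\cdot)$ are closed under maximum: take the disjoint union of the row sets and the product of the column sets. Dually, they are closed under minimum.

Fix the point of $X$. By compactness of the space of types over $\mathbb R$, finitely many of the sets $Y'$ cover $Y$. Intersect the corresponding sets $X'$. By compactness again, finitely many such intersections $X_i$ cover $X$, each with its own finite cover $(Y_{ij})_j$ of $Y$.

For given $c$, discard the empty fibres, and let $W_{ij}$ be the table for $X_i\times Y_{ij}$. Then $\max_i\min_jW_{ij}$ represents $f_c$, and its size is bounded independently of $c$. Duplicating actions makes it $m\times m$. ∎

**Concluding remarks.** Simultaneous moves extend the reduction of [8] from polytopes to all semialgebraic sets, and finite gadgets go no further. Two limitations remain. First, the proof gives no explicit bound on $m$ as the number of successors grows. Second, repeated rounds take no time, so the long-run average in $\mathcal G_{\mathcal M}$ is taken over transitions of $\mathcal M$ rather than over rounds. It would be useful to know which sets have tables of polynomial size.

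# Appendix

## A Proof of Theorem 5

In an ordered real vector space, write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a\ll b$ if this holds for every real $C>0$. Write $a\asymp b$ if $a\lesssim b\lesssim a$. On a field, $\mathrm v$ is the valuation with ring $\{a\lesssim1\}$ and residue field $\mathbb R$. We write $\operatorname{st}$ for the standard part, which may be infinite.

We induct on $d$. The case $d=0$ is trivial. If some $\partial_ke=0$, then $e$ is algebraic over the other variables and the induction hypothesis applies. Otherwise, change the signs of the $x_k$ as needed and put $x_0=-e$, so that
$$\sum_{k=0}^d\nu_k\,dx_k=0\qquad\text{with all }\nu_k>0 .$$
Any $d$ of $x_0,\dots,x_d$ form a transcendence basis.

Since $\mathbb R$ is algebraically closed in $E$, the ring $E\otimes E$ is a domain. Let $Q$ be its fraction field, and let $\mathcal F\subset Q$ be the set of quotients of elements of $\mathcal S$. Identify $E$ with $E\otimes1$, and put $\xi_k=\nu_k\Delta x_k$. Let $\mu(a\otimes b)=ab$. The linear map $a\otimes b\mapsto b\,da$ shows that
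$$\sum_kG_k\Delta y_k=0\quad\Longrightarrow\quad\sum_k\mu(G_k)\,dy_k=0 .\tag{2}$$

It suffices to find a nontrivial relation $\sum g_k\xi_k=0$ with $g_k\in\mathcal F\cup\{0\}$. After clearing denominators, (2) forces all its coefficients to be nonzero.

We first prove two weaker statements. Lemma 3 gives positive coefficients at each placement separately. Lemma 4 gives a single identity whose coefficients are positive near the diagonal.

### A.1 A relation at each placement

For finite $\Phi\subset E_{>0}$, put
$$D_\Phi=2+\sum_{\phi\in\Phi}(\phi\otimes\phi^{-1}+\phi^{-1}\otimes\phi).$$

**Lemma 3.** *There are $\Phi$ and $N$ such that, at every placement, $\sum_ku_k\xi_k=0$ for some $u_k\in[D_\Phi^{-N},D_\Phi^N]$.*

*Proof.* Call a semialgebraic set $Z\subseteq\mathbb R^d$ *large* if its extension to $E$ contains $(x_1,\dots,x_d)$. Every finite semialgebraic cover of a large set has a large member.

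Say that paths of a given kind are *available* if the following holds. For every large $Z$ and finite set $\Psi$ of positive semialgebraic functions on $Z$, there are a large $Z'\subseteq Z$, a finite $\Phi$ and an $N$ such that any $y,y'\in Z'$ are joined in $Z$ by a semialgebraic path of that kind, along which each $\psi\in\Psi$ varies by a factor of at most $D_\Phi(y,y')^N$.

**Step 1: Paths fixing every coordinate in which the endpoints agree are available.** There are finitely many orders of the coordinates, so it suffices to treat agreement on an initial segment. Induct on the dimension.

The preparation theorem [10] gives a finite semialgebraic cover of $Z$ on each member of which, for all $\psi\in\Psi$,
$$\psi(y,t)=c_\psi(y)\,|t-\theta(y)|^{q_\psi}\,u_\psi(y,t).$$
Here $\theta$ and $c_\psi$ are semialgebraic, $q_\psi\in\mathbb Q$, and $\frac12\le u_\psi\le2$. Shrink to a large open cell. Up to reflection, it has the form $a(y)<t-\theta(y)<b(y)$, where $\theta,a,b$ are continuous, $a$ is positive or identically zero, and $b$ is finite or identically infinite.

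Write $t-\theta=(a+sb)/(1+s)$, or $t-\theta=a+s$ if $b=\infty$. This defines a positive function $s$ on the cell. In the base, take a path that controls the $c_\psi$ and whichever of $a,b$ are positive and finite. Above it, interpolate $s$ linearly. Adding $s$ to $\Phi$ gives the required bound.

**Step 2: Paths monotone in every coordinate are available.** Induct on the number $j$ of coordinates in which the endpoints differ. Start with a path from Step 1, and treat these coordinates in turn.

A coordinate is piecewise monotone along a semialgebraic path. It therefore becomes monotone if it is made constant on finitely many suitable subpaths, each having the same value of that coordinate at both ends. The ends of such a subpath differ in at most $j-1$ coordinates. Replace the subpath by a monotone one, using the induction hypothesis. This preserves monotonicity of the coordinates already treated.

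There are at most $d$ rounds of replacements. Choose the large sets and function families backwards through these rounds, so that each path satisfies the requirements of the next round. The distortion bounds compose to a fixed power of one $D_\Phi$.

**Step 3: Integration.** Take $\Psi=\{\nu_k/\nu_0\}$ and integrate $dx_0=-\sum_{k\ge1}(\nu_k/\nu_0)\,dx_k$ along a monotone path. This proves the assertion for real $y,y'\in Z'$. The assertion is first-order, so it holds at every placement. ∎

### A.2 A relation near the diagonal

Let $\mathcal B$ be the real span of the tensors $a\otimes b$ with $ab\lesssim1$. It is a ring, and $\operatorname{st}\circ\mu:\mathcal B\to\mathbb R$ is a homomorphism. Let $\mathcal L\subset Q$ be the localization of $\mathcal B$ at its kernel.

**Lemma 4.** *There are $u_k\in\mathcal B$ with $\operatorname{st}\mu(u_k)=1$ and $\sum_ku_k\xi_k=0$.*

*Proof.* Put $J=\sum_{k\ge1}\mathcal L\xi_k$ and $\|w\|=\max_{k\ge1}|\partial_kw|/\nu_k$. By (2), $\Delta w\in cJ$ implies $\|w\|\lesssim c$. Call $w$ *tame* if $\Delta w\in\|w\|J$.

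We show that every $w\in E$ is tame. For $w=x_0$ this gives $\xi_0+\sum_{k\ge1}u_k\xi_k=0$ with $u_k\in\mathcal L$. By (2), $\mu(u_k)=1$, and clearing denominators proves the lemma.

For $1\le j\le d$, let $E_j=\mathbb R\langle x_k:1\le k\le d,\ k\ne j\rangle$. Each $g\in\mathcal F$ equals $\mu(g)$ times a unit of $\mathcal L$. The induction hypothesis and (2) thus show that every $\theta\in E_j$ is tame. So is $x_j-\theta$.

Consequently, it suffices to find $j$ and $w_0\in E_j$ with
$$\Delta(w-w_0)\in\|w\|J,\tag{3}$$
because (3) also gives $\|w_0\|\lesssim\|w\|$.

**Step 1: Algebraic extensions.** For $w\ne0$, put $\lambda(w)=\Delta w/w=1-w^{-1}\otimes w$. This element lies in the maximal ideal of $\mathcal L$, and $1-\lambda$ is multiplicative. Hence, for any ideal $I$, the elements $w$ with $\lambda(w)\in I$ form a multiplicative group closed under roots. This group also contains any sum of its elements in which each term is $\lesssim$ the sum.

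*Claim: if $E$ is algebraic over an arbitrary subfield $F\supseteq\mathbb R$, then each $\lambda(w)$ lies in the ideal $I$ generated by $\lambda(F^\times)$.*

Enlarge $F$ maximally without changing $I$. Its value group is then divisible. Otherwise we could adjoin $b^{1/p}$, with $b>0$, $p$ prime and $\mathrm v(b)\notin p\,\mathrm v(F)$. This would not change $I$, because the nonzero terms of $\sum_{i<p}a_ib^{i/p}$ have distinct values.

A henselian field with divisible value group and real closed residue field is real closed [12]. So $E$ is the henselization of $F$. By the étale description of henselization [25], each finite element of $E$ lies in a ring $O_F[y]$ localized at its infinitesimals. Here $O_F$ is the valuation ring of $F$, and $y$ is a finite root of some $P\in O_F[Y]$ with $P'(y)\asymp1$.

Modulo $I$, the element $\Delta P(y)=0$ is a unit times $\Delta y$. Hence $\Delta y\in I$, and so $\Delta w\in I$ for all finite $w$. Every element of $E^\times$ is an element of $F^\times$ times a valuation unit, which proves the claim. This proof applies equally to real closed extensions of $E$.

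**Step 2: Radii.** For $w\notin\mathbb R$, call $r(w)=|w|/\|w\|$ a *radius*. Polynomials in $x_1$ over $E_1$ factor into constants, terms $x_1-\theta$, and terms $(x_1-\theta)^2+\theta'^2$. Step 1 with $F=E_1(x_1)$ therefore gives
$$\text{for every }w\ne0,\quad\lambda(w)\in r^{-1}J\ \text{ for some radius }r.\tag{4}$$
Note also that $r(x_j-\theta)\le\nu_j|x_j-\theta|$ for $\theta\in E_j$.

We next show that, for every radius $r$, there are $j$ and $\theta\in E_j$ with
$$\nu_j|x_j-\theta|\lesssim r,\qquad\|\theta\|\lesssim1/\nu_j .\tag{5}$$

By (2) and Step 1 with $F=\mathbb R(x_1,\dots,x_d)$, some nonconstant real polynomial $b$ has $r(b)\lesssim r$. Choose one of least degree. All its nonconstant proper derivatives have radius $\gg r$. Choose $j$ attaining $\|b\|$.

By Taylor's formula, moving $x_j$ by an amount $\lesssim r/\nu_j$ changes each nonzero $\partial_kb$ by a factor infinitely close to $1$. The intermediate value theorem thus gives a zero of $b$ within such a distance. Its $j$-th coordinate $\theta$ is algebraic over the other variables, so it lies in $E_j$. Implicit differentiation gives $\|\theta\|\lesssim1/\nu_j$.

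**Step 3: Suppose some radius $r$ is $\lesssim$ all radii.** Take $\tau=x_j-\theta$ from (5). Then $\nu_j\tau\asymp r$, and $x_j-\theta'\gtrsim\tau$ for all $\theta'\in E_j$. As the residue field is $\mathbb R$, this implies $\mathrm v(\tau)\notin\mathrm v(E_j)$. Hence $\mathrm v(E)=\mathrm v(E_j)+\mathbb Q\,\mathrm v(\tau)$.

We may assume $w\notin E_j$, so that $E=E_j\langle w\rangle$. Factoring polynomials in $w$ shows that $\mathrm v(w-w_0)\notin\mathrm v(E_j)$ for some $w_0\in E_j$. Thus
$$w-w_0=a|\tau|^q(1+\epsilon),\qquad a\in E_j,\quad q\ne0,\quad\epsilon\ll1 .$$
Minimality of $r$ gives $\partial_j\epsilon\lesssim\nu_j\epsilon/r\ll1/\tau$. Differentiating, we get $w-w_0\asymp\tau\,\partial_jw\lesssim r\|w\|$. Now (4) gives (3).

**Step 4: Suppose there is no such radius.** By (5) and the pigeonhole principle, there are an index $j$ and a set $\Theta$ of elements $\tau=x_j-\theta$ with the following properties:

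- all $\tau\in\Theta$ have the same sign and satisfy $\lambda(\tau)\in(\nu_j\tau)^{-1}J$;
- for each radius $r$, some $\tau\in\Theta$ has $\nu_j\tau\ll r$.

In particular, no $x_j-\theta$ with $\theta\in E_j$ is $\lesssim$ all the others. Their values therefore lie in $\mathrm v(E_j)$, and so $\mathrm v(E)=\mathrm v(E_j)$.

Adjoin an element $\tau^*$ with the sign of $\Theta$. Choose $|\tau^*|$ below all $|\tau|$ for $\tau\in\Theta$, and above all their lower bounds in $E$. Then $\mathrm v(\tau^*)\notin\mathrm v(E)$.

Regard $w\notin E_j$ as a semialgebraic function, and put $V(t)=w(x)-w(x-t\mathbf e_j)$. For $t$ between $0$ and $\tau^*$, the element $x_j-t$ has the same cut over $E_j$ as $x_j$. Moreover, $\partial_jw$ is within a factor of $2$ of an element of $E_j$. The mean value theorem gives
$$0<|V(\tau^*)|\le4|\tau^*\partial_jw| .\tag{6}$$

Apply Step 1 to $E\langle\tau^*\rangle$ over $E(\tau^*)$. The terms of a polynomial in $\tau^*$ over $E$ have distinct values, so
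$$s\,\lambda(V(\tau^*))=s_0\lambda(\tau^*)+\sum_is_i\lambda(b_i)\tag{7}$$
for finitely many $b_i\in E$. The coefficients lie in the ring $\mathcal B$ of $E\langle\tau^*\rangle$, and $\mu(s)>1/2$.

By (T), identity (7) follows from finitely many semialgebraic conditions on $\tau^*$ over $E$. The same is true of (6), of $\mu(s)>1/2$, and of the real bounds witnessing membership in $\mathcal B$. These conditions hold on an interval around the cut of $\tau^*$, hence at every sufficiently small $\tau\in\Theta$.

Choose such a $\tau$ with $\nu_j|\tau|$ below the radii that (4) gives for the $b_i$. Then $\lambda(V(\tau))\in(\nu_j\tau)^{-1}J$, and (6) gives $\Delta V(\tau)\in\|w\|J$. This is (3), with $w_0=w(x-\tau\mathbf e_j)\in E_j$. ∎

### A.3 A relation that is positive everywhere

Suppose that no nontrivial relation $\sum g_k\xi_k=0$ with $g_k\in\mathcal F\cup\{0\}$ exists.

**Step 1: An order on $Q$.** The nontrivial sums $\sum g_k\xi_k$ form a set that omits $0$ and is closed under addition and under multiplication by $\mathcal F$. Extend it to a maximal such set $C\subset Q$. If a nonzero $w$ is not in $C$, maximality gives $-gw\in C$ for some $g\in\mathcal F$, so $-w\in C$.

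Thus $C$ defines a total order on the real vector space $Q$. Multiplication by $\mathcal F$ preserves this order, and all $\xi_k>0$. It need not be a field order. Renumber so that $\xi_0$ is the largest $\xi_k$.

For $w>0$ and $g\in\mathcal F$, put
$$\rho_w(g)=\inf\{c\in\mathbb R_{>0}:gw\le cw\}\in[0,\infty].$$
This function respects sums, inverses, and products other than $0\cdot\infty$. It satisfies $\rho_w(a\otimes1)=\rho_w(1\otimes a)=\operatorname{st}a$. It is unchanged if $w$ is multiplied by an element of $\mathcal F$, or replaced by a positive $w'\asymp w$. Put $\rho=\rho_{\xi_0}$.

Suppose $\rho(a\otimes a^{-1})=1$ for all $a>0$. Then $\rho(a\otimes b)=\operatorname{st}(ab)$. So for $u\in\mathcal B$ and $w\lesssim\xi_0$, we have $uw-(\operatorname{st}\mu(u))w\ll\xi_0$. Lemma 4 now gives $\sum\xi_k\ll\xi_0$, which is impossible.

Hence $\rho(a\otimes a^{-1})\ne1$ for some $a>0$. Add this $a$ to the set $\Phi$ of Lemma 3, and put $D=D_\Phi$.

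**Step 2: A placement realizing $\rho$.** Let $\Lambda=E_{>0}\times E_{>0}$, with $(a,b)$ standing for $a\otimes b$. Let $\Lambda_0$ be the subgroup on which $0<\rho<\infty$. Then $\Gamma=\Lambda/\Lambda_0$ is a divisible ordered group, whose positive classes are those with $\rho=0$. Since $\mathbb R_{>0}$ is divisible, $\rho|_{\Lambda_0}$ extends to a homomorphism $\tilde\rho:\Lambda\to\mathbb R_{>0}$.

Embed $E$ over $\mathbb R$ in the Hahn field $\mathbb R((\mathrm v(E)))$ [22], and let $c_a$ be the leading coefficient of $a$. The substitution
$$t^{\mathrm v(a)}\mapsto c_a^{-1}\tilde\rho(a,1)\,t^{[(a,1)]}\qquad(a>0)$$
is well defined because $\rho(a\otimes1)=\operatorname{st}a$. It gives an embedding $\alpha_0:E\to\mathbb R((\Gamma))$. Define $\beta$ likewise from $(1,a)$.

Write $\hat g$ for the value of $g$ at $(\alpha_0,\beta)$. Then $\operatorname{st}\hat g=\rho(g)$ on $\Lambda$. Dividing numerator and denominator by a largest term extends this equality to $\mathcal F$. In particular,
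$$\hat g\le\hat h\quad\Longrightarrow\quad g\xi_0\le2h\xi_0\le Dh\xi_0\qquad(g,h\in\mathcal F).\tag{8}$$

Let $K\supseteq\mathbb R((\Gamma))$ be an $|\mathbb R|^+$-saturated real closed field. In $K$, write $c\prec c'$ if $\hat D^N|c|<|c'|$ for all $N$. Put
$$U=\{c>0:\hat D^{-1}<c^N<\hat D\text{ for all }N\ge1\}.$$
This is a convex multiplicative group containing everything infinitely close to $1$.

Call two embeddings *close* if their ratio at each nonzero element lies in $U$. The embeddings $\alpha_0$ and $\beta$ are not close. Otherwise $\hat D\le2+2|\Phi|\hat D^{1/2}$, so $\hat D$ would be finite. All elements of $U$ would then have standard part $1$, contrary to Step 1.

**Step 3: Extending close embeddings.** Let $F\subset E$ be real closed and contain $\mathbb R$. Let $\alpha:E\to K$ and $\alpha':F\to K$ be close on $F$, and let $t\in E\setminus F$. Suppose $t'\in K$ satisfies
$$t'-\alpha'(e)\in U\cdot\alpha(t-e)\qquad\text{for all }e\in F.\tag{9}$$
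Then $t\mapsto t'$ extends $\alpha'$ to an embedding of $F\langle t\rangle$ that is close to $\alpha$. Indeed, the cuts agree. Closeness on $F(t)$ follows by factoring polynomials and using convexity of $U$. Finally, each positive element of $F\langle t\rangle$ has a power of the form $b(1+\epsilon)$ with $b\in F(t)$ and $\epsilon\ll1$.

A solution $t'$ of (9) always exists. For $e\ne e'$, put $\kappa=\alpha'(e-e')/\alpha(e-e')\in U$. Then $\alpha'(e)+\kappa\alpha(t-e)$ satisfies the conditions for both $e$ and $e'$. The conditions define convex subsets of a line, so any finitely many are compatible. Each is a countable intersection of intervals, so saturation applies. Hence $\alpha'$ extends to an embedding of all of $E$ that is close to $\alpha$.

Call a placement $(\alpha,\beta)$ *admissible* if $\alpha$ is close to $\alpha_0$. At such a placement, each $g\in\mathcal F$ has its value in $U\hat g$.

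**Step 4: Definite differences.** For $u\in E^\times$, put $m_u=|u|\otimes1+1\otimes|u|$. In $Q$ we always have
$$|\Delta u\cdot w|\le m_u|w| .\tag{10}$$
Call $\Delta u$ *definite* if $\alpha_0(u)/\beta(u)\notin U$. In that case $\Delta u\asymp m_u$ at every admissible placement, always with the same sign. We call this its *placement sign*.

Let $T=\{k:D^N\xi_k\ge\xi_0\text{ for some }N\}$. Call $w\in Q$ *leading* if $w>0$ and $w\asymp g\xi_k$ for some $g\in\mathcal F$ and $k\in T$. We claim that, for definite $\Delta u$ and leading $w$,
$$\Delta u\cdot w\asymp m_uw,\quad\text{and }\Delta u\cdot w\text{ has the placement sign of }\Delta u.\tag{11}$$

We may assume $u>0$. Let $g$ be whichever of $u\otimes u^{-1}$ and its inverse has $\hat g>1$. It suffices to show $\rho_{\xi_k}(g)>1$ for $k\in T$. Take $N$ with $D^N\xi_k\ge\xi_0$. Since $\hat g\notin U$, some $M$ has $\hat g^M\ge4\hat D^N$. By (8),
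$$g^M\xi_k\ge g^MD^{-N}\xi_0\ge2\xi_0\ge2\xi_k .$$
This proves (11).

**Step 5: An infeasible system.** Let $\Sigma$ be the set of $\sigma\in\mathcal F$ such that
$$\xi_0\le D^N\sigma\,|\Delta u|/m_u$$
for some $N$ and some $u$ with $|\Delta u|$ leading. Taking $u=x_0$ shows that $\Sigma\ne\emptyset$. By (8), $\hat\sigma'\prec\hat\sigma$ whenever $\sigma\in\Sigma$ and $\sigma'\in\mathcal F\setminus\Sigma$.

Choose positive elements $s_0\succ s_1\succ\dots\succ s_d$ of $K$ such that
$$\hat\sigma'\prec s_d,\qquad s_0\prec\hat\sigma,\qquad s_0/s_d\prec\hat g\tag{12}$$
for all $\sigma\in\Sigma$, all $\sigma'\in\mathcal F\setminus\Sigma$, and all $g\in\mathcal F$ with $\hat g\succ1$. This is possible by saturation. Indeed, finitely many of the underlying inequalities are met by $s_k=\hat\sigma\hat D^{-(k+1)N}$, where $\hat\sigma$ is the least value from $\Sigma$ that is involved and $N$ is large.

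Put $c_0=s_0$ and $c_k=-s_k$ for $k\ge1$. By Lemma 3, no admissible placement has $\xi_k\ge c_k$ for all $k$.

A *certificate* is an identity $\sum g_k\xi_k=\Delta u$, with $u\ne0$ and $g_k\in\pm\mathcal F\cup\{0\}$, of one of two kinds:

- **(i)** some $\hat g_kc_k$ is positive, and is $\succ\hat m_u$ and $\succ$ every other $\hat g_lc_l$;
- **(ii)** $\Delta u$ is definite with negative placement sign, and $\hat m_u\succ\hat g_kc_k$ for all $k$.

In either case, $\sum g_k(\xi_k-c_k)<0$ at every admissible placement. We apply Lemma 1 to the sign vectors of $\xi-c$ at admissible placements and the sign vectors of certificates.

To check its second hypothesis, add indices to a set $B$ one at a time. Maintain an admissible $(\alpha,\beta)$ with $\xi_k=c_k$ on $B$, such that $\alpha$ and $\beta$ are close on $E_B=\mathbb R\langle x_k:k\in B\rangle$. For this check, and only to define the inequalities $\xi_k\ge c_k$ and equations $\xi_k=c_k$, evaluate the factor $\nu_k$ at $\alpha_0$. Thus $\xi_k=c_k$ means $\alpha(x_k)-\beta(x_k)=c_k/\hat\nu_k$. This changes $\xi_k$ by a factor in $U$, which affects neither the infeasibility above nor the signs forced by a certificate.

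Step 2 gives $E_B\ne E$, so $|B|<d$. Take $l\notin B$. For each $e\in E_B$, the element $u=x_l-e$ is nonzero. The induction hypothesis of Theorem 5 gives an identity
$$\nu_l^{-1}\xi_l+\sum_{k\in B}g_k\xi_k=\Delta u .$$
By (12), the nonzero terms $\hat g_kc_k$, including the term for $l$, are strictly comparable under $\prec$ with each other and with $\hat m_u$. So either this identity or its negative is a certificate, or else $\hat m_u$ dominates all these terms and $\Delta u$ is not definite.

Suppose the last alternative holds for every $e$. Step 3 with $t'=\beta(x_l)$ shows that $\alpha$ and $\beta$ are close on $E_B\langle x_l\rangle$. Next put $t'=\beta(x_l)+c_l/\hat\nu_l$. Then $t'-\alpha(e)$ equals $\beta(u)$ plus terms $\prec\beta(u)$, so it lies in $U\alpha(u)$. Step 3 gives an admissible placement that agrees with $\alpha$ on $E_B$ and sends $x_l$ to $t'$. This maintains the invariant.

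Lemma 1 therefore yields a certificate with all $g_k\in\mathcal F\cup\{0\}$.

**Step 6: The contradiction.** For this certificate, $\Delta u>0$ in $Q$. Let $g_l\xi_l$ be its largest term in $Q$, so that $\Delta u\asymp g_l\xi_l$.

Suppose the certificate is of kind (i). Its dominant index must be $0$, so $\hat g_l/\hat g_0\le s_0/s_d$. By (12), $\hat g_l\le\hat D^N\hat g_0$ for some $N$. Then (8) gives
$$\xi_l\ge(g_0/g_l)\xi_0\ge D^{-N-1}\xi_0 ,$$
so $\Delta u$ is leading. Since $g_0\xi_0\le\Delta u$, we get $m_u/g_0\in\Sigma$. But $\hat m_u/\hat g_0\prec s_0$, contrary to (12).

The certificate is thus of kind (ii). Since $\hat m_u/\hat g_l\succ s_l$, (12) gives $m_u/g_l\in\Sigma$. Let $N$ and $u'$ witness this membership. By (11) and then (10),
$$\xi_0\le\frac{D^Nm_u|\Delta u'|}{g_l\,m_{u'}}\lesssim\frac{D^N|\Delta u\,\Delta u'|}{g_l\,m_{u'}}\le\frac{D^N\Delta u}{g_l}\lesssim D^N\xi_l .$$
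Hence $l\in T$. We have found a difference $\Delta u$ that is leading and definite, with negative placement sign.

Now replace every $x_k$ by $-x_k$ and reverse the order on $Q$. This leaves $\rho,\alpha_0,\beta,D$ and $T$ unchanged. Repeat Steps 5 and 6 up to this point, and negate the resulting difference. We obtain $\Delta\tilde u$ that is leading in the original order and definite, with positive placement sign.

By (11), $\Delta u\cdot\Delta\tilde u<0$ and $\Delta\tilde u\cdot\Delta u>0$. Since $Q$ is commutative, this is a contradiction, and Theorem 5 follows. ∎

## B Proof of Theorem 3

Both $\mathcal M$ and $\mathcal G_{\mathcal M}$ generate a trajectory one letter at a time. After a history $h$, define a mean $F_h$ on payoff vectors indexed by the next letter. It is the maximum if that letter is an action, and $f_{\mathcal P_{s,a}}$ if $h$ ends in $s,a$.

In both models, for every $v$, each player can *play for $v$*. This means producing the next letter almost surely while guaranteeing $F_h(v)$ up to any prescribed error. For $\mathcal M$ this is immediate, and for $\mathcal G_{\mathcal M}$ it was shown in the proof of Theorem 2. We follow Martin [19] to show that this property determines the value.

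**Step 1: An auxiliary game.** Normalize $\varphi$ to $[0,1]$ and fix $t_0\in[0,1]$. At stage $i$, with history $h$, player I announces a real vector $v\le\mathbf 1$ with $F_h(v)\ge t_i$. Player II chooses the next letter $b$, and $t_{i+1}=v(b)$. Player I wins if some $t_i<0$, or if $\limsup t_i\le\varphi$. This game is determined by Borel determinacy [21].

**Step 2: Suppose I wins.** Max plays for the vectors announced by a winning strategy, with errors summing to $\varepsilon$. Once $t_i<0$, freeze the process and play for the zero vector. Up to these errors, $(t_i)$ is a submartingale bounded above, and its limit is at most $\varphi$. So Max guarantees $t_0-\varepsilon$.

**Step 3: Suppose II wins.** All $t_i$ are nonnegative under a winning strategy of II. At a position consistent with that strategy, let $u(b)$ be the infimum of $v(b)$ over the legal announcements answered by $b$. Set $u(b)=1$ if there are none.

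We have $F_h(u)\le t_i$. Otherwise $u-\delta\mathbf 1$ would be legal for some $\delta>0$, and II's answer to it would contradict the definition of $u$.

Min plays for $u$. If a letter $b$ with $u(b)<1$ occurs, extend the auxiliary play by a legal announcement that is answered by $b$ and has $v(b)$ close to $u(b)$. If $u(b)=1$, freeze the process at $1$ and play for the zero vector from then on. Choose all errors to sum to $\varepsilon$. Up to these errors, $(t_i)$ is a bounded supermartingale whose limit is at least $\varphi$. So Min guarantees $t_0+\varepsilon$.

**Step 4: Conclusion.** Each of these strategies produces an infinite trajectory almost surely. In both models, the value is therefore the supremum of the $t_0$ for which I wins. The auxiliary game depends only on $\varphi$ and the means $F_h$, so the two values are equal. ∎
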